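# ON GROUPING UNDER A PARTIAL ORDERING

Claude

*Autonomous unpublished manuscript*

When weighted numbers are attached to the cells of a cross-classified table, how hard is it to form G groups that respect the order of every classification and have least variance within groups? For two groups polynomial time suffices. For each fixed G ≥ 3, two-way tables can be solved in quasi-polynomial time, with a nearly matching lower bound under a hypothesis on the difficulty of satisfiability, and three-way tables are NP-hard. With equal weights and an arbitrary partial ordering, three groups can be formed in polynomial time, while five are NP-hard. The lower bounds concern exact solution for data with many digits.

## 1. INTRODUCTION

A POPULATION is often classified by several ordered characteristics at once, such as age, schooling and size of town. An investigator may wish to pool the cells into a few successive bands, each as uniform as possible in some response. The response need not rise from band to band.

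Let K elements have positive rational weights $w_i$, rational measures $a_i$, and a partial ordering $\prec$. A partition into G groups will be called *admissible* if its groups are intervals of some complete ordering that extends $\prec$. Equivalently, it is given by a *labeling* $\ell$ with values in $\{1,\dots,G\}$ such that $\ell(i)\le\ell(j)$ whenever $i\prec j$.¹ The problem is to minimize

$$D(\ell)=\sum_{i=1}^K w_i\,(a_i-\bar a_{\ell(i)})^2, \tag{1}$$

where $\bar a_g$ is the weighted mean of group g. The problem is *d-dimensional* if the elements are distinct points of $\mathbb Z^d$, ordered coordinatewise. If they fill a box, they form a *d-way table*. The length of the input in binary digits is denoted by Z.

Fisher [6] solved the one-dimensional problem in polynomial time. He named partial orderings and property spaces of several dimensions as further restrictions of interest, and doubted that restricted problems would yield to a general method. The following theorem shows how far an exact method can go.

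> *Theorem 1:* Let G ≥ 3 be fixed.
>
> (a) The two-dimensional problem can be solved in time $K^{O(G^2\log K)}Z^{O(1)}$, and hence in time $Z^{O(\log Z)}$.
>
> (b) From a graph with ν vertices and an integer m one can construct, in time $2^{O(m)}\nu^{O(1)}$, a two-way table whose least D shows whether the graph has a clique of m vertices. Hence the two-dimensional problem has no polynomial algorithm unless FPT = W[1]. If it can be solved in time $Z^{O((\log Z)^{1-\epsilon})}$ for some $0<\epsilon\le1$, then 3SAT with n clauses can be decided in time $2^{O(n^{1-\epsilon/2})}$.
>
> (c) For every d ≥ 3 the problem is NP-hard, even for d-way tables.

Thus the logarithm in the exponent of (a) cannot be replaced by a smaller power of the logarithm, provided that 3SAT cannot be decided in time $2^{O(n^{1-\delta})}$ for any δ > 0.² Two further theorems describe the part played by the data.

> *Theorem 2:* For an arbitrary partial ordering, the problem can be solved
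>
> (a) in polynomial time, if G = 2;
>
> (b) in polynomial time, if G = 3 and the weights are equal;
>
> (c) in time $(KU)^{O(G)}$, if weights and measures are integers of absolute value at most U;
>
> (d) within a factor 1 + ε, in time polynomial in Z and 1/ε, if G is fixed.

> *Theorem 3:* Let the weights be equal and G ≥ 5 be fixed. The problem is NP-hard for arbitrary partial orderings, and the lower bounds of Theorem 1(b) hold for two-dimensional problems.

Work on the unrestricted problem is reviewed in [8], with a recent improvement in [3]. The closest formulation to the present one is that of Kumpulainen and Tatti [10], who form ordered groups in a directed graph and solve special cases of the assignment to given centers. Pardalos and Vavasis [15] and Matsui [11] proved that very simple nonconvex quadratic functions are hard to minimize over general polytopes, and Section 2 borrows Matsui's use of geometrically growing coefficients.

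Carstensen [2], Mulmuley and Shah [13], and Gajjar and Radhakrishnan [7] constructed networks in which quasi-polynomially many paths are shortest for some value of a parameter. Their work suggested the construction of Section 3. Such counts limit only those methods that list the paths, whereas Theorem 1(b) applies to every algorithm.

The main contributions here are the lower bounds and Theorem 2(b). The other algorithms apply known techniques and are included to complete the classification.

¹ Labelings may leave groups empty. This does not affect the minimum when G ≤ K, since cutting an interval in two never increases D.

² See [4] for the W[1]-completeness of the clique problem, and [12] for lower bounds based on hypotheses of this kind about 3SAT.

## 2. THE PROBLEM IN THREE DIMENSIONS

It is convenient first to remove the means from the problem. Call a set C of elements *convex* if $i\prec j\prec k$ and $i,k\in C$ imply $j\in C$. Given integers $b_i\ge0$ and $c_i$, the *convex set problem* is to minimize

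$$\Phi(C)=c(C)-b(C)^2 \tag{2}$$

over convex sets, where $b(C)$ and $c(C)$ denote sums over C.

> *Anchoring Lemma:* For fixed d ≥ 2 and G ≥ 3, the convex set problem in d dimensions reduces in polynomial time to the grouping of a d-way table into G groups.

*Proof.* Replace coordinates by their ranks, so that the given points lie in $\{1,\dots,n\}^d$. Add the *anchors*

$$o_1=(0,\dots,0),\qquad o_2=(n+1,0,\dots,0),\qquad o_g=(n+g,\dots,n+g)\quad(3\le g\le G).$$

They form a chain. Every given point lies between $o_1$ and $o_3$ and is incomparable with $o_2$. Fill the rest of $\{0,\dots,n+G\}^d$ with cells having $b_i=c_i=0$.

Let A be the sum of $b_i+|c_i|+1$ over the cells other than anchors, and let $N=50A^3$. Give these cells

$$w_i=Nb_i+|c_i|+1,\qquad a_i=1+\frac{c_i}{4w_i}.$$

Their total weight is at most NA, and their measures lie between 3/4 and 5/4. Give $o_g$ the measure $v_g=2$ for odd g and $v_g=0$ for even g. Give $o_2$ weight $N^2$ and every other anchor weight $N^4$.

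Call a labeling *regular* if $\ell(o_g)=g$ for all g. In a regular labeling the given points have labels 1, 2 or 3, and those labeled 2 form a convex set C. Every convex C arises in this way. To see this, label 3 the given points outside C that lie above a point of C, and label 1 the other given points outside C. Then give each filling cell the largest label of a given point or anchor below it.

A regular labeling has $D\le2NA$. Any other labeling unites two consecutive anchors and has $D\ge2N^2$. Only regular labelings need therefore be considered. For these, if $W_g$ is the weight of group g,

$$D=\sum_i w_i(a_i-v_{\ell(i)})^2-\sum_g\frac1{W_g}\Big(\sum_{\ell(i)=g}w_i(a_i-v_g)\Big)^2. \tag{3}$$

Since $w_ia_i^2-w_i(a_i-2)^2=c_i$ for every cell other than an anchor, the first sum is $D_0+c(C)$, where $D_0$ is a known constant. In the second sum the terms with $g\ne2$ total at most $4A^2/N^2$. The term with g = 2 is

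$$\frac{(Nb(C)+e)^2}{N^2+f},\qquad 0\le e\le2A,\quad 0\le f\le NA,$$

which differs from $b(C)^2$ by at most $8A^3/N$. Hence $|D-D_0-\Phi(C)|<1/4$, and the least D determines the integer $\min\Phi$. ∎

To prove Theorem 1(c), take a graph on the vertices $1,\dots,n$. Let $\chi_{ij}$ be 1 if i and j are adjacent and 0 otherwise. Put $\beta_i=n4^i$, $\gamma_{ii}=0$, and $\gamma_{ij}=4\beta_i\beta_j+\chi_{ij}$ for $i\ne j$. For $u,v\in\{0,1\}^n$ let

$$b=\sum_i\beta_i(u_i+v_i),\qquad c=\sum_{i,j}\gamma_{ij}u_iv_j+\sum_i(2\beta_i^2-1)u_i+\sum_j2\beta_j^2v_j. \tag{4}$$

Expansion gives

$$c-b^2=2\sum_i\beta_i^2(u_i-v_i)^2-\Big(\sum_i\beta_i(u_i-v_i)\Big)^2+\sum_{i,j}\chi_{ij}u_iv_j-\sum_iu_i. \tag{5}$$

If i is the last place where u and v differ, the first two terms total at least $(2-16/9)\beta_i^2>n$, so (5) is positive. If u = v is the indicator of a vertex set S, then (5) is twice the number of edges in S, less the size of S. Deleting one end of each such edge leaves an independent set. The minimum of (5) is therefore minus the size of a largest independent set, which is NP-hard to compute.

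It remains to express (4) by convex sets in three dimensions. For $1\le i,j\le n$ form a *site* of five points:

$$x_{ij}=10(2i+j,\;j-2i,\;-2j),\qquad z_{ij}=x_{ij}+(1,1,1),\qquad y_{ij}=x_{ij}+(2,2,2),$$

$$t_{ij}=x_{ij}+(0,0,3),\qquad s_{ij}=x_{ij}+(2,2,-1).$$

Within a site the ordering is generated by $x\prec z\prec y$, $x\prec t$ and $s\prec y$. Points of different sites are incomparable, because the difference of two distinct x's has one coordinate at least 10 and another at most −10.

Add two kinds of *links*. For j < n the link $f_{ij}=x_{ij}+(0,0,-20)$ lies below its two *ends*, $x_{ij}$ and $x_{i,j+1}$. For i < n the link $h_{ij}=x_{ij}+(22,2,2)$ lies above its two ends, $y_{ij}$ and $y_{i+1,j}$.

Comparison of coordinate sums shows that the f's are minimal and the h's maximal. A point of site $(i+p,j+q)$ can lie above $f_{ij}$ only if $2|p|\le q\le1$. It can lie below $h_{ij}$ only if $0\le q\le2p$ and $2p+q\le2$. A link is thus related to no sites except those of its ends.

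It follows that a set C containing all the s's and t's is convex exactly when

(i) it contains both ends of each link that it contains, and

(ii) it contains $z_{ij}$ whenever it contains $x_{ij}$ and $y_{ij}$.

Necessity comes from the chains $f\prec x\prec t$, $s\prec y\prec h$ and $x\prec z\prec y$. For sufficiency, a missing point between two points of C must be an x, a y or a z. Only links lie below an x or above a y, so (i) excludes the first two cases. In the third case (i) puts the x and y of that site in C, and (ii) applies.

Give $x_{i1}$ the coefficients of $u_i$ in (4), give $y_{1j}$ those of $v_j$, and give $z_{ij}$ the cost $c=\gamma_{ij}$. All other coefficients start at zero. Let M exceed twice the bound $\sum|c_i|+(\sum b_i)^2$ on $|\Phi|$. For each link, add −2M to its cost and M to the cost of each end. By (i), this contributes zero if the link and its ends are all in C or all out, and at least M otherwise. Finally, give the s's and t's a negative cost whose size exceeds twice the new bound on $|\Phi|$.

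An optimal C now contains every s and t. For each i it contains all or none of the $x_{ij}$, which defines $u_i$. For each j it contains all or none of the $y_{ij}$, which defines $v_j$. Every pair (u, v) is possible, and by (ii) its least value of Φ is (5). The Anchoring Lemma completes the proof for d = 3. Larger d follows by adding constant coordinates.

## 3. THE PROBLEM IN TWO DIMENSIONS

In the plane the boundary of a group is a staircase, which carries little information from one place to the next. The following lemma makes the squared term in (2) enforce agreement between distant parts of a staircase.

Let $J_1,\dots,J_L$ list the nonempty subsets of $\{1,\dots,m\}$, so that $L=2^m-1$. Call $p=(p_1,\dots,p_L)$ *coherent* if there are integers $t_1,\dots,t_m$ such that $p_k=\sum_{j\in J_k}t_j$ for every k.

> *Coherence Lemma:* Given positive integers m and P, one can compute, in time polynomial in L and log P, such a listing and integers $\rho_k$, $\kappa_k$ and $\theta_k>0$ with the following property. For $p\in\{0,\dots,P\}^L$, the number
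> $$Q(p)=\sum_{k=1}^L\rho_kp_k^2-\sum_{k=1}^{L-1}\theta_k(p_k+p_{k+1})^2-\Big(\sum_{k=1}^L\kappa_kp_k\Big)^2 \tag{6}$$
> is zero if p is coherent and positive otherwise.

The proof is in the Appendix.

Take a graph on the vertices $1,\dots,\nu$, and give vertex v the *code* $(2\nu+1)v^2+v$. A sum of two codes determines $v+v'$ and $v^2+v'^2$, and hence the two vertices. Let P be m times the largest code. Define penalties $\pi_k(q)$, equal to 1 in the following cases and to 0 otherwise:

- $J_k$ has one member, and q is not a code;
- $J_k$ has two members, and q is not the sum of the codes of two adjacent vertices.

Then

$$Q(p)+\sum_k\pi_k(p_k) \tag{7}$$

is never negative. It vanishes exactly when p is coherent and $t_1,\dots,t_m$ are the codes of a clique of m vertices.

The next step is to write (7) as a *height problem*. Such a problem has R rows, each with a finite set of permitted integer heights y and with integers $b_r(y)$ and $c_r(y)$. One chooses $y_1\le\dots\le y_R$ to minimize

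$$\sum_rc_r(y_r)-\Big(\sum_rb_r(y_r)\Big)^2. \tag{8}$$

Write [k, q] for the height $k(P+1)+q$, where $0\le q\le P$, and put $\theta_L=0$. For each k take a *main row*, permitting the heights [k, q], with

$$b=\kappa_kq,\qquad c=\rho_kq^2+\pi_k(q)-4P\theta_kq.$$

Between main rows k and k + 1 insert 2P rows, indexed in order by $s=4P-1,4P-3,\dots,1$. These have b = 0. Row s permits [k, q] at cost $2\theta_kq$, and [k + 1, q] at cost $\theta_k(s-2q)$.

Suppose the main rows have heights $[k,p_k]$. The best choice for inserted row s is $[k,p_k]$ if $s>2(p_k+p_{k+1})$, and $[k+1,p_{k+1}]$ otherwise. These choices are in nondecreasing order, so all can be made together. The first z odd numbers have sum $z^2$, so the total cost of these rows is

$$\theta_k\sum_s\min(2p_k,\;s-2p_{k+1})=4P\theta_kp_k-\theta_k(p_k+p_{k+1})^2.$$

Hence (8) and (7) have the same minimum.

The b's may be made positive by adding a constant in each row. If these constants total $b_0$, the value of (8) is restored by adding $2b_0$ times the old $b_r(y)$ to every $c_r(y)$, and $b_0^2$ to every cost in the first row.

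Now pass to convex sets. For each permitted height y of row r, place a point at $(r,-2y)$ with coefficients $b_r(y)$ and $c_r(y)-M$, and place a *barrier* at $(r,1-2y)$. Here M exceeds twice $\sum|c|+(\sum b)^2$, the sums running over all permitted heights of all rows. A barrier has b = 0 and cost 2M times the number of points, so that no optimal set contains one.

Two comparable points of different heights have a barrier between them. A convex set without barriers therefore has at most one point in each row, with nondecreasing heights. Conversely, a nondecreasing choice of one point in every row is convex. Indeed, two chosen points are comparable only if their heights agree, and then every intervening row has that height too. By the size of M, an optimal set uses every row. Its value is the minimum of (7), less RM.

There are $2^{O(m)}\nu^{O(1)}$ points, and the Anchoring Lemma gives the table required in Theorem 1(b). A polynomial algorithm would thus find cliques in time $2^{O(m)}\nu^{O(1)}$, which implies FPT = W[1].

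Finally, divide the n clauses of a 3SAT formula into $m=\lceil\sqrt n\,\rceil$ blocks of at most m clauses. Take a vertex for each block and each consistent choice of one literal from every clause in it. Join vertices of different blocks when their choices are consistent. Then $\nu\le m3^m$, and a clique of m vertices exists exactly when the formula is satisfiable. The resulting table has $\log Z=O(\sqrt n)$, which proves the last assertion of Theorem 1(b).

## 4. METHODS OF SOLUTION

For trial centers $\mu=(\mu_1,\dots,\mu_G)$ put

$$D(\ell,\mu)=\sum_iw_i(a_i-\mu_{\ell(i)})^2=D(\ell)+\sum_gW_g(\bar a_g-\mu_g)^2, \tag{9}$$

where empty groups are omitted. For fixed μ this is an affine function of the indicators of the statements $\ell(i)\le g$. Admissibility consists of implications between these statements. A best labeling is therefore found in polynomial time by one minimum cut, as in Picard [16]. Call this an *assignment*. The same method minimizes any sum of costs depending on individual labels.

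Let $\ell^*$ be an optimal labeling with no empty group, with means $\mu^*$ and value $D^*$. By (9), every minimizer of $D(\cdot,\mu^*)$ is optimal. Each method below produces a list of labelings and keeps the one with least D.

*Short data and approximation.* Under the conditions of Theorem 2(c), each mean is one of $(KU)^{O(1)}$ fractions, and all combinations may be tried.

For Theorem 2(d), take ε ≤ 1 and let $r_g$ be the distance from $\mu_g^*$ to the nearest measure. Then $\sum W_gr_g^2\le D^*$. Try the centers $a_i$ and $a_i\pm(1+\epsilon)^t$, for integers t with $|t|\le Z^{O(1)}/\epsilon$. One of these lies within $\epsilon r_g$ of $\mu_g^*$, and (9) gives the result.

*Two groups.* If $\mu_1^*=\mu_2^*$, every labeling is optimal. Otherwise an assignment at $\mu^*$ chooses the first group X to minimize

$$\pm\sum_{i\in X}w_i(a_i-\tau), \tag{10}$$

where τ is the midpoint of the means and the sign is that of $\mu_2^*-\mu_1^*$.

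The minimizers are nested in τ, as is familiar from isotonic regression [17]. For the plus sign, let X and Y be minimizers at τ and τ′ > τ. Comparing them with $X\cap Y$ and $X\cup Y$ gives $(\tau'-\tau)\,w(X\setminus Y)\le0$, so $X\subseteq Y$. The other sign is symmetric.

The minimum of (10) is thus a concave function of τ with at most K + 1 linear pieces. The method of Eisner and Severance [5] finds a minimizer for every piece with O(K) assignments. This proves Theorem 2(a).

*Three groups with equal weights.* Take $w_i=1$ and $\sum a_i=0$. Let δ and Δ be the least and greatest distances between two of the three optimal means.

> *Isolation Lemma:* If δ > 0 and every $|\mu_g-\mu_g^*|$ is at most $\eta=\delta/(40K)$, then $\ell^*$ is the only minimizer of $D(\cdot,\mu)$.

*Proof.* Let $\ell$ be a minimizer. The pointwise minimum and maximum of $\ell$ and $\ell^*$ are labelings, and their costs at μ have the same sum as those of $\ell$ and $\ell^*$. Either of them, say $\ell'$, therefore satisfies

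$$D(\ell',\mu)\le D(\ell^*,\mu)\le D^*+K\eta^2.$$

Let $n_g'$ and $\bar a_g'$ be its group sizes and means, and let $n_g^*$ be the sizes for $\ell^*$. By (9), $D(\ell')-D^*$ and $\sum n_g'(\bar a_g'-\mu_g)^2$ both lie between 0 and $K\eta^2$. Hence

$$\sum_gn_g'(\bar a_g'-\mu_g^*)^2\le4K\eta^2,\qquad n_g'\,|\bar a_g'-\mu_g^*|\le2K\eta.$$

Fix h, and let φ be the monic quadratic that vanishes at the two optimal means other than $\mu_h^*$. Then $|\varphi(\mu_h^*)|\ge\delta\Delta/2$, and $|\varphi'(\mu_g^*)|\le2\Delta$ for every g.

For any labeling, $\sum_gn_g\varphi(\bar a_g)=\sum_i\varphi(a_i)-D$. Subtract this identity for $\ell^*$ from that for $\ell'$, and expand each $\varphi(\bar a_g')$ about $\mu_g^*$. The result is

$$|n_h'-n_h^*|\,\frac{\delta\Delta}2\le12K\eta\Delta+5K\eta^2<\frac{\delta\Delta}2.$$

Thus $\ell'$ and $\ell^*$ have the same group sizes. Since one lies pointwise below the other, they coincide. This holds for both choices of $\ell'$, so $\ell=\ell^*$. ∎

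It remains to locate $\mu^*$, although δ may be exponentially small. Let $E_g(\ell)$ be the within-group sum of squares after the two groups other than g are merged. Its minimum $E_g^*$ can be found as for two groups, with X in (10) standing for group g. There are again at most K + 1 pieces, since the slope depends only on the size of X. Put the three minimizing labelings on the list.

If g is the index outside a closest pair of optimal means, then

$$D^*\le E_g^*\le E_g(\ell^*)\le D^*+K\delta^2.$$

For δ = 0 the list already contains an optimal labeling. Otherwise write $n=n_g^*$ and observe that

$$E_g(\ell^*)=\sum_ia_i^2-\frac{nK}{K-n}(\mu_g^*)^2.$$

Substituting $E_g^*$ for the left side determines $|\mu_g^*|$ to within $\sqrt K\,\delta$. The other two means lie within δ of $-n\mu_g^*/(K-n)$.

Now try every g, every n, both signs of $\mu_g^*$, and the $Z^{O(1)}$ powers of two that could lie in $(\delta/2,\delta]$. The right choice places $\mu^*$ in a known cube of side $O(K^{3/2}\delta)$. A grid of polynomially many points in this cube contains one to which the Isolation Lemma applies. This proves Theorem 2(b).

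*Two dimensions.* Number the points lexicographically, and let $y_i\in\{1,\dots,K\}$ be the rank of the second coordinate. For a labeling and g < G, let $\tau_g(i)$ be the largest $y_j$ with $j\ge i$ and $\ell(j)\le g$, or zero if there is none. This array is nondecreasing in g and nonincreasing in i, and

$$\ell(i)\le g\quad\text{if and only if}\quad y_i\le\tau_g(i).$$

Conversely, by this rule every array with these monotonicities defines a labeling.

Labelings are thus represented by paths through a network of K layers, whose nodes in layer i are the possible vectors $\tau(i)$. There are $n\le K(K+1)^{G-1}$ nodes. Expression (9) is a sum of node costs, each affine in the 2G numbers $\mu_g,\mu_g^2$. Treat these as free parameters.

The rest is Gusfield's doubling argument [9], for which versions with several parameters appear in [7] and [1]. At stage t keep a list of polyhedra covering $\mathbb R^{2G}$. For each polyhedron and each connected pair of nodes at most $2^t$ layers apart, keep a path that is shortest throughout the polyhedron.

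At the next stage each pair has at most n candidate paths, one through each node of a middle layer. Comparisons among the candidates define at most $n^4$ hyperplanes. These cut each polyhedron into $n^{O(G)}$ parts, in each of which all the comparisons are decided. The parts can be listed by linear programming, adding one hyperplane at a time.

After $\lceil\log_2K\rceil$ stages there are $n^{O(G\log K)}$ paths through the whole network. They include a shortest path for $\mu^*$, which proves Theorem 1(a).

## 5. GENERALIZATION

*Equal weights.* The Anchoring Lemma uses very unequal weights. Theorem 3 shows that two more groups can take their place.

Extend the height problem to partially ordered rows by requiring $y_r\le y_{r'}$ whenever $r\prec r'$. This version is NP-hard by (4) and (5). Take rows of height 0 or 1 representing $u_i$, $1-v_j$ and a new variable $z_{ij}$, with the last above the first two. Replace $u_iv_j$ by $z_{ij}-(1-v_j)$, whose least possible value is $u_iv_j$.

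It therefore suffices to reduce the height problem to grouping with equal weights, using two dimensions when the rows form a chain. By giving large costs to forbidden heights, assume that all R rows permit the heights $1,\dots,n$.

Form a chain of G consecutive blocks, each of W elements, with *nominal* measures

$$0,\;1,\;-2,\;1,\;0,\;10,\;20,\;\dots$$

Beside it, and incomparable with it, form an array of $K_0=5nR$ cells (r, x), where $1\le x\le5n$. Let (r, x) precede or equal (r′, x′) when $r'\preceq r$ and $x\le x'$. If the rows form a chain, the whole ordering is two-dimensional.

Put $V=W+R$. The y-th run of five cells in row r receives the measures

$$1+\epsilon b_r(y),\quad-2+\frac{\epsilon^2c_r(y)}{2V},\quad1-\epsilon b_r(y),\quad-\frac{\epsilon^2c_r(y)}{2V},\quad0.$$

Let W be a large multiple of $K_0^3$, the multiple depending on G, and put $\eta=3\sqrt{GK_0/W}$. Take ε so small that these measures lie within η of their nominal values 1, −2, 1, 0, 0.

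A choice of heights gives an *intended* labeling. Block g has label g. In row r the first three cells of run $y_r$ have labels 2, 3, 4, the earlier cells have label 1, and the later cells have label 5. This labeling is admissible exactly when the heights are, and it has $D\le9K_0$.

Every optimal labeling is intended. To see this, note that some group holds at least W/G members of block g, so its mean is within η of the measure of that block. These groups differ for consecutive blocks, so the group for block g is group g. All means are thus within η of their nominal values.

By (9), the labeling is a best assignment for its own means, separately on the chain and on the array. Members of block g can only have labels g − 1, g or g + 1, and g is strictly best. The blocks are therefore intact.

On the array, replacing measures and means by their nominal values changes the cost of any labeling by $O(K_0\eta)<1/2$. Nominal costs are integers, so the labeling minimizes the nominal cost. Labels above 5 are then not used. Relative to label 1 or 5, the savings on the five cells of a run are

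$$(1,-5,1,-1,-1)\ \text{ for label 2 or 4},\qquad(-8,4,-8,-4,-4)\ \text{ for label 3}.$$

Each label occupies an interval of the row. A row can therefore save at most 1 + 4 + 1, and does so only in the intended way.

For an intended labeling let b and c be the two sums in (8). Groups 2, 3 and 4 have size V, and the first five groups have totals

$$0,\quad V+\epsilon b,\quad-2V+\frac{\epsilon^2c}{2V},\quad V-\epsilon b,\quad-\frac{\epsilon^2c}{2V}.$$

Consequently D equals a constant plus $(2\epsilon^2/V)(c-b^2)$, with an error of at most $\epsilon^4c^2/(2V^2)$. If ε is also chosen so that $\epsilon|c|<1$ for all heights, the least D determines the minimum of (8). This proves Theorem 3.

*Routes with random travel times.* Let the arcs of a network have independent normal travel times. Nikolova, Kelner, Brand and Mitzenmacher [14] gave an $n^{O(\log n)}$ method, for n nodes, of finding the route most likely to meet a deadline that exceeds the least mean time. The lower bounds of Theorem 1(b) apply to this problem as well, even on acyclic networks.

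Take the height problem of Section 3 with positive b's. Its solutions are the paths from a source to a sink through the nodes (r, y). Every path has $c\ge b^2$, and equality is possible exactly when the clique exists. Let T exceed every $b_r(y)$. Give each arc entering (r, y) the mean $T-b_r(y)$ and the provisional variance $c_r(y)$, and give zeros to the arcs entering the sink.

To make the variances nonnegative, let φ(x) be the least provisional variance of a path from the source to x, discarding unreachable nodes. Add φ(tail) − φ(head) to every arc, and add φ(sink) ≥ 0 to the arcs entering the sink. Path totals are unchanged.

For the deadline RT, a route has standardized margin $b/\sqrt c\le1$, with equality possible exactly when the clique exists. The same network gives the same lower bounds for minimizing the mean plus one standard deviation.

*Limitations.* The case of four groups with equal weights is not settled here. Also, by Theorem 2(c) and (d), for fixed G the difficulty arises only when an exact answer is required for data of high precision.

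## APPENDIX: PROOF OF THE COHERENCE LEMMA

Say that $k\in\{1,\dots,L\}$ has *level* j if it is an odd multiple of $2^{m-j}$. Let $T_j$ be the set of these k, of size $n_j=2^{j-1}$. Along each $T_j$ assign the alternating signs $\sigma_k=+1,-1,+1,\dots$. Let $J_k$ be the set of levels that occur an odd number of times among $1,\dots,k$. This is the reflected Gray code, which lists every nonempty subset once. For m = 3 it runs as follows.

| k | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| level | 3 | 2 | 3 | 1 | 3 | 2 | 3 |
| $\sigma_k$ | + | + | − | + | + | − | − |
| $J_k$ | 3 | 2, 3 | 2 | 1, 2 | 1, 2, 3 | 1, 3 | 1 |

Put $p_0=0$ and $e_k=\sigma_k(p_k-p_{k-1})$. Then $|e_k|\le P$ and $p_k=\sum_{l\le k}\sigma_le_l$. The sequence p is coherent exactly when e is constant on every $T_j$.

Let $B=16^{m+1}P^2$, and put $\beta_k=B^j$ for $k\in T_j$. Consider symmetric matrices H of the form

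$$H_{kk}=\alpha_k,\qquad H_{lk}=H_{kl}=\sigma_l\lambda_k\quad(l<k).$$

Integers $\lambda_k$ and $\alpha_k$ will be chosen, in increasing order of level, so that

$$\sum_{k\in T_j}H_{lk}=n_jB^j\beta_l\qquad\text{whenever }l\text{ has level at most }j. \tag{A1}$$

Fix j and put $u=2^{m-j}$. The indices l of level below j are the even multiples of u. For these, (A1) reads

$$\lambda_l\,[j\in J_l]+\sigma_l\sum_{k\in T_j,\;k>l}\lambda_k=n_jB^j\beta_l,$$

where the bracket is 1 or 0 according as the statement holds or not. Define

$$\Lambda(l)=\sigma_l\big(n_jB^j\beta_l-\lambda_l\,[j\in J_l]\big),\qquad\Lambda(0)=\Lambda(2^m)=0,$$

and set $\lambda_k=\Lambda(k-u)-\Lambda(k+u)$ for $k\in T_j$. The sum over k > l telescopes to Λ(l), as required. For $l\in T_j$, equation (A1) defines $\alpha_l$.

For $k\in T_j$ these numbers satisfy

$$|\lambda_k|\le2^{m+1}B^{2j-1},\qquad|\alpha_k-n_jB^{2j}|\le4^mB^{2j-1}. \tag{A2}$$

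Indeed, by induction $|\lambda_l|\le B^{2j-1}$ at lower levels, so that $|\Lambda(l)|\le2^mB^{2j-1}$. This gives the first inequality. The second follows by summing fewer than $2^{m-1}$ terms in (A1).

Now put $E=H-\beta\beta^{\mathsf T}$ and $Q(p)=e^{\mathsf T}Ee$. We have

$$e^{\mathsf T}He=\sum_k\Big[\alpha_k(p_k-p_{k-1})^2+2\sigma_k\lambda_k\,p_{k-1}(p_k-p_{k-1})\Big].$$

The only cross products are $-2(\alpha_k-\sigma_k\lambda_k)p_{k-1}p_k$, and $\beta^{\mathsf T}e$ is linear in p. Thus Q has the form (6) with $\theta_{k-1}=\alpha_k-\sigma_k\lambda_k$, which is positive by (A2). All coefficients have $O(m\log B)$ digits.

Let $1_j$ be the indicator vector of $T_j$. Equation (A1) says that $v^{\mathsf T}E\,1_j=0$ for every v supported on levels at most j. Since E is symmetric, $1_j^{\mathsf T}E\,1_{j'}=0$ for all j and j′. Hence Q vanishes when p is coherent.

If p is not coherent, let i be the highest level on which e is not constant. Write $e=e'+\sum_{j>i}t_j1_j$, with e′ supported on levels at most i. By (A1), $Q(p)=e'^{\mathsf T}Ee'$.

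On those levels compare E with the matrix that equals $B^{2i}(n_iI-11^{\mathsf T})$ on $T_i\times T_i$ and is zero elsewhere. By (A2), corresponding entries differ by at most $4^{m+1}B^{2i-1}$. There are fewer than $4^m$ entries, so

$$Q(p)\ge B^{2i}\sum_{k<l;\;k,l\in T_i}(e_k-e_l)^2-4^m\cdot4^{m+1}P^2B^{2i-1}\ge B^{2i}-\tfrac14B^{2i}>0.$$

This proves the lemma. ∎
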